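# On the Degree of Closed-Form Solutions to the Identification of Linear Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algebraic method of Vidal, Soatto and Sastry identifies a noise-free switched ARX system with $N$ modes through polynomials in the data that do not involve the switching sequence. For one output and data points of dimension $K$, these polynomials have degree about $N\binom{N+K-1}{N}$. We determine how far this degree can be lowered. For $N\ge2$ and $K\ge3$, the least degree of a nonzero polynomial that vanishes whenever the data points lie on $N$ hyperplanes is $\Theta(N^2K^2\log N)$. Polynomials of this degree, fixed in advance, give the number of modes and the parameters of the active mode at every time, provided that the system and its excitation are generic and each mode is active polynomially many times. For $N\ge3$, no rational formula for the parameters that is valid for arbitrary regressors and switching sequences has degree of smaller order. For large $N$, we also bound from both sides the growth of the degree when fewer samples are used. The low-degree polynomials come from a dimension count, and we do not claim that they can be evaluated efficiently.

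## 1 Introduction

A linear hybrid system switches among several linear models, called modes. If the active mode were recorded with each sample, Cramer's rule would express the model parameters as ratios of small determinants. When it is not recorded, a closed-form solution must be correct for exponentially many switching sequences at once.

This paper asks what that requirement costs: how large must the degree of such a solution be, and how many samples must it read?

The first closed-form solution is due to Vidal, Soatto and Sastry [15]. They regard the data as points on $N$ hyperplanes in $\mathbb R^K$ and embed them in a space of dimension $M_N=\binom{N+K-1}{N}$. The minors of the embedded data matrix then reveal $N$ and the product of the $N$ linear forms. These minors have degree about $NM_N$, which is exponential in $\min(N,K)$. Later versions of the method keep the embedding: [14, 13] replace the factorization of the product by differentiation, and [12] gives a recursive form. If one asks only for *uniqueness*, far fewer samples are enough: [2, 10] give conditions that need $O(N^2K)$ samples, the parameters being found by optimization. If the data are *random*, there are efficient learning algorithms (see [8]). Neither approach yields a formula. On the geometric side, [4] shows that the maximal minors cut out the configurations lying on an arbitrary hypersurface of degree $N$, so the rank test makes no use of the fact that the hypersurface splits into hyperplanes. For $K=2$ nothing is lost, by a theorem of Kleitman and Lovász [9]. We know of no earlier determination of the least degree for $K\ge3$.

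We show that for $N\ge 2$ and $K\ge3$ the least degree has order $N^2K^2\log N$. Section 3 gives the upper bound, and a formula of that degree which identifies a generic system from a trajectory that visits each mode $O(NK^2\log N)$ times. Section 4 gives the matching lower bound for polynomials that, like those of [15], are valid for arbitrary points on the hyperplanes. This is the main technical step, and it proceeds by reduction modulo a varying prime. For large $N$, the same argument gives a trade-off between degree and number of samples. Section 5 shows that no rank test can achieve the improvement: every polynomial embedding needs at least $M_N$ coordinates.

The closest precedent for the upper bound is the work of Kumar and Volk [7], who use a dimension count to find equations of polynomial degree for another variety with exponentially many components, the non-rigid matrices. Other borrowed tools are credited where they are used.

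## 2 Problem statement

We study noise-free, single-output systems of known orders $n,n_u\ge1$,

$$y_t=\theta_{\lambda_t}^\top\varphi_t,\qquad t\in[T]=\{1,\dots,T\},\tag{1}$$

$$\varphi_t=(u_{t-n_u},\dots,u_{t-1},y_{t-n},\dots,y_{t-1})^\top\in\mathbb R^d .\tag{2}$$

Here $d=n+n_u\ge2$, the model parameters are $\theta_1,\dots,\theta_N\in\mathbb R^d$, and the switching sequence $\lambda:[T]\to[N]$ is arbitrary. Put $K=d+1$, $x_t=(\varphi_t,-y_t)$ and $\ell_i=(\theta_i,1)$, so that (1) reads $\ell_{\lambda_t}^\top x_t=0$. We write $x_{tj}$ for the $j$-th entry of $x_t$.

We call $x=(x_1,\dots,x_T)$ *$N$-mode data* if (1) holds for some $\theta$ and $\lambda$, with arbitrary regressors $\varphi_t\in\mathbb R^d$. The modes need not be distinct, and some may be unused. We call $x$ a *trajectory* if (2) holds as well. The closure of the set of $N$-mode data is the set $X_N$ of all $T$-tuples lying on a union of $N$ hyperplanes through the origin. *Generic* means outside the zero set of a nonzero polynomial, and logarithms are natural.

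The method of [15] rests on the hybrid decoupling polynomial

$$\prod_{i=1}^N(\ell_i^\top z)=h^\top\nu_N(z),$$

where the Veronese map $\nu_N$ lists the $M_N$ monomials of degree $N$. The matrix $L_N$ with rows $\nu_N(x_t)^\top$ satisfies $L_Nh=0$ for every switching sequence. Hence, for $T=M_N$, the polynomial $\det L_N$ of degree $NM_N$ vanishes on $X_N$. Likewise, the entries of $h$ are ratios of minors of degree $N(M_N-1)$.

An *$N$-mode test* is any nonzero real polynomial in the entries of $x$ that vanishes on $X_N$. Let $\delta(N,K,T)$ be the least total degree of a test on $T$ samples, and let $\delta(N,K)=\min_T\delta(N,K,T)$.

**Problem 1** *Determine $\delta(N,K)$, the dependence of $\delta(N,K,T)$ on $T$, and the least degree of a rational formula for the model parameters that does not involve $\lambda$.*

## 3 Identification with polynomials of low degree

Section 3.1 produces a test of low degree. Section 3.2 shows that tests of minimal degree also carry the model parameters and the discrete state.

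### 3.1 Existence of a test

Let $T=N(d+s)$ for an integer $s\ge1$, so that there are $s$ samples per mode beyond the number of parameters. Put $r=Ns$ and $V=KT$. The polynomials of degree at most $D$ in the $V$ entries of $x$ form a space of dimension $\binom{D+V}{V}$. We bound the number of linear conditions imposed by vanishing on $X_N$.

**Conditions from one switching sequence.** Fix $\lambda$. If $t_1<\dots<t_K$ have the same mode, then $\det(x_{t_1},\dots,x_{t_K})$ vanishes on the data. Order the variables by $t$ and then by $j$, and use the graded lexicographic order, as is standard for determinantal ideals [11]. The leading monomial of the determinant is its diagonal $x_{t_11}x_{t_22}\cdots x_{t_KK}$. By division, every polynomial of degree at most $D$ agrees, on data with sequence $\lambda$, with a combination of monomials of degree at most $D$ that are divisible by none of these diagonals.

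To count such monomials, take one of them and give each mode $i$ a pointer $j_i$, initially 1. For $t=1,\dots,T$, let $i=\lambda_t$ and examine the variable $x_{tj_i}$. If it divides the monomial, put $t$ in a set $J$ and increase $j_i$ by one. Otherwise record the variable as absent.

No pointer is increased $K$ times, since that would exhibit a diagonal. Thus $|J|\le Nd$. The set $J$ determines the recorded variables, and there are $T-|J|\ge r$ of them. Therefore $\lambda$ imposes at most $2^T\binom{D+V-r}{V-r}$ conditions.

**Conditions from all switching sequences.** There are $N^T$ sequences, so a test exists if

$$\binom{D+V}{V}\Big/\binom{D+V-r}{V-r}=\prod_{j=V-r+1}^{V}\frac{D+j}{j}>(2N)^T .$$

The product is at least $(1+D/V)^r$, so $D=\lfloor V(2N)^{T/r}\rfloor$ suffices. This proves our first result.

**Theorem 1 (Upper bound)** *For $T=N(d+s)$ with $s\ge1$,*

$$\boxed{\delta(N,K,T)\le KT\,(2N)^{1+d/s}.}\tag{3}$$

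*In particular, there is an $N$-mode test on $T_N=N(d+\lceil d\log 2N\rceil)$ samples of degree at most $D_N=6NKT_N=O(N^2K^2\log 2N)$.*

**Example 1** *Let $N=n=n_u=10$, so that $K=21$. The determinant of $L_N$ reads $30{,}045{,}015$ samples and has degree above $3\cdot10^8$. By (3) with $s=60$, there is a test that reads $800$ samples and has degree below $10^6$.*

### 3.2 Identification of the number of modes and the model parameters

Let $f$ vanish on $X_N$, and let $x$ be $N$-mode data. The polynomial $f$ remains zero when $x_t$ moves within its hyperplane, so its gradient with respect to $x_t$ is normal to that hyperplane. Since the last entry of $\ell_{\lambda_t}$ is 1,

$$\nabla_{x_t}f(x)=\frac{\partial f}{\partial x_{tK}}(x)\;\ell_{\lambda_t}.\tag{4}$$

Reading normals from gradients is the idea of [14, 13], where the polynomial is first estimated from the data. Here it is fixed in advance, and the difficulty is to ensure that (4) is not $0=0$. We do this by minimality of the degree, a device familiar from the polynomial method [6].

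**Nonvanishing for some switching sequence.** Let $f_i$ be an $i$-mode test of least degree on $T_i$ samples. Its coefficients can be taken rational, because vanishing on $X_i$ is a system of linear equations over $\mathbb Q$. It is not constant, so some first derivative of $f_i$ is a nonzero polynomial. Having smaller degree, that derivative does not vanish on $X_i$. This has two consequences.

(A) There are $\sigma:[T_N]\to[N]$ and $t_0\in[T_N]$ such that $\partial f_N/\partial x_{t_0K}$ is not identically zero on data with sequence $\sigma$. This follows from (4).

(B) For each $i<N$, there is $\sigma:[T_i]\to[N]$ such that $f_i$ is not identically zero on data with sequence $\sigma$. Indeed, moving one point of a tuple in $X_i$ arbitrarily gives a tuple in $X_{i+1}\subseteq X_N$. If $f_i$ vanished on $X_N$, all its first derivatives would therefore vanish on $X_i$.

**Nonvanishing for a given switching sequence.** For an injection $\iota:[T_i]\to[T]$, put $f_i^\iota(x)=f_i(x_{\iota(1)},\dots,x_{\iota(T_i)})$. Suppose that $\lambda:[T]\to[N]$ visits each mode at least $T_N$ times, and let $t\in[T]$.

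In case (A), rename the modes of $\sigma$ so that $\sigma_{t_0}=\lambda_t$, and choose $\iota$ with $\iota(t_0)=t$ and $\lambda\circ\iota=\sigma$. Then $\partial f_N^\iota/\partial x_{tK}$, evaluated on data with sequence $\lambda$, is a nonzero polynomial in $(\theta,\varphi)$. In case (B), choose $\iota$ with $\lambda\circ\iota=\sigma$. Then the same is true of $f_i^\iota$.

**Nonvanishing on trajectories.** If $\lambda$ visits each mode at least $2dT_N$ times, the values of $\iota$ can be chosen pairwise at least $d$ apart, since each choice excludes at most $2d-1$ times. On a trajectory, the regressors at these times are linear functions of

$$v=(y_{1-n},\dots,y_0,u_{1-n_u},\dots,u_{T-1}),$$

with coefficients that are polynomial in $\theta$.

This linear map is onto for generic $\theta$. It is enough to check one value of $\theta$, so let every mode be the delay $y_t=u_{t-n_u}$, and rename each initial output $y_\tau$ as $u_{\tau-n_u}$. Then $\varphi_t$ is a rearrangement of $(u_{t-d},\dots,u_{t-1})$, and the chosen regressors consist of disjoint sets of entries of $v$.

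For generic $\theta$, the chosen regressors can thus be given arbitrary values. Hence the polynomials of the previous step remain nonzero as polynomials in $(\theta,v)$.

**One polynomial for all switching sequences.** For fixed $T$, the last two steps list finitely many nonvanishing requirements. Each requirement on an $i$-mode test is met by some $f_i^\iota$, so it fails only on a proper subspace of the span of the $f_i^\iota$. Some nonzero rational combination $F_i$ avoids all these subspaces. We arrive at the following counterpart of Theorems 1 and 2 of [15].

**Theorem 2 (Closed-form identification)** *Fix $n$, $n_u$ and $T$. For each $i$ with $T_i\le T$ there is an $i$-mode test $F_i$ on $T$ samples, with rational coefficients and degree at most $D_i$, such that*

$$\boxed{N=\min\{i:F_i(x)=0\},\qquad \ell_{\lambda_t}=\frac{\nabla_{x_t}F_N(x)}{\partial F_N(x)/\partial x_{tK}}\quad(t\in[T])}\tag{5}$$

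*for every $N$ and every $\lambda:[T]\to[N]$, in each of the following cases:*

1. *$\lambda$ visits each mode at least $T_N$ times, and $x$ is $N$-mode data with generic parameters and regressors.*
2. *$\lambda$ visits each mode at least $2dT_N$ times, and $x$ is a trajectory with generic parameters, input and initial condition.*

**Remark 1** *Formula (5) involves no root extraction, whatever the value of $N$. It also gives the discrete state, because two times have the same mode exactly when they return the same vector. However, $F_N$ is obtained by solving linear systems of exponential size, so (5) is not a fast algorithm.*

## 4 Lower bounds on the degree

Given a nonzero polynomial of small degree, we must find $N$-mode data on which it does not vanish. We will assign the samples to modes, one mode at a time, while keeping the polynomial nonzero. By interpolation, one mode can always take $d$ samples. The main point is that when the degree is small, a mode can take up to order $d\log N$ samples.

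### 4.1 Reduction to the outputs

Call a family of real regressors *free* if its entries are algebraically independent over $\mathbb Q$. Any $d$ free regressors are linearly independent. An *output test for $N$ modes* consists of free regressors $\varphi_t$ and a nonzero real polynomial $G(y)$ that vanishes whenever $y_t=\theta_{\lambda_t}^\top\varphi_t$ for all $t$, for some $\theta_1,\dots,\theta_N$ and $\lambda$.

The set $X_N$ is invariant under scaling and permuting the coordinates of $\mathbb R^K$. Split a test of degree $D$ into components that are homogeneous in each of the $K$ groups of variables $\{x_{1j},\dots,x_{Tj}\}$. By scaling invariance, every nonzero component is a test. In such a component some group has degree at most $D/K$, and after a permutation we may assume that it is the last group. Free regressors are dense, so we can substitute free regressors for the other groups without making the component zero. This gives the first reduction.

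**Lemma 1** *If there is an $N$-mode test of degree $D$ on $T$ samples, then there is an output test for $N$ modes of degree at most $D/K$ in $T$ variables.*

Next we remove the variables that have small exponents. We use the Combinatorial Nullstellensatz [1, Theorem 1.2]: if a monomial $y^a$ of maximal total degree occurs in $G$, and $|U_t|>a_t$ for every $t$, then $G$ is nonzero somewhere on $\prod_tU_t$.

Let $G$ be an output test for $N$ modes, fix such a monomial, and put $S_j=\{t:a_t\ge j\}$ for $1\le j\le N$. Choose $\theta_1,\dots,\theta_j$ so that the $j$ values $\theta_i^\top\varphi_t$ are distinct for each $t$. Let $U_t$ be the set of these values for $t\notin S_j$, and let $U_t=\mathbb R$ otherwise. We obtain a point $y^*$ with $G(y^*)\ne0$ whose entries outside $S_j$ are produced by $j$ modes.

If $|S_j|\le d(N-j)$, the other $N-j$ modes could interpolate the remaining entries, which would force $G(y^*)=0$. Hence $|S_j|\ge d(N-j)+1$. Moreover, for $j<N$, fixing $y_t=y_t^*$ outside $S_j$ leaves an output test for $N-j$ modes. Since $\deg G\ge\sum_{j=1}^N|S_j|$ and $\deg G\ge j|S_j|$, we have the second reduction.

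**Lemma 2** *Suppose that there is an output test for $N$ modes of degree $D$. Then $D\ge d\binom N2+N$. For each $1\le j<N$, there is also an output test for $N-j$ modes of degree at most $D$ in at most $D/j$ variables.*

**Remark 2** *Lemmas 1 and 2 give $\delta(N,K)\ge K\big(d\binom N2+N\big)$. For $N=2$ this is $K(K+1)=\deg\det L_2$. So for two modes the determinant of [15] has exactly the least degree.*

### 4.2 Fitting many samples with one mode

Throughout this subsection, $q$ is a prime and $\rho,k$ are positive integers such that

$$\rho\le q,\qquad q^{d-1}\Big(\frac{\rho}{4q}\Big)^{k-1}\ge2^{12}.\tag{6}$$

A vector $\theta$ *fits* a sample $(\varphi,y)$ if $y=\theta^\top\varphi$.

**Random samples over a finite field.** Draw $b\ge2\rho k$ samples independently and uniformly from $\mathbb F_q^d\times\mathbb F_q$. We claim that

$$\Pr\big[\text{no }\theta\in\mathbb F_q^d\text{ fits at least }k\text{ of the samples}\big]\le2^{-7b/2}.\tag{7}$$

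Put $A_j=q^d(\rho/4q)^j$, and read the samples in order, in stages $j=0,\dots,k-1$. Stage $j$ starts with a pool of at least $A_j$ vectors, each of which fits at least $j$ earlier samples. The first pool is $\mathbb F_q^d$. When a sample is read, the vectors of the current pool that fit it are moved to the next pool. The stage ends as soon as the next pool has at least $A_{j+1}$ vectors. If all $k$ stages end, some vector fits $k$ samples.

Whenever a sample is read in stage $j$, the current pool has more than $A_j-A_{j+1}\ge A_j/2$ vectors. Each of them fits the new sample with probability $1/q$. These events are pairwise independent, because the linear forms $y-\theta^\top\varphi$ of two distinct vectors are linearly independent. Conditionally on the past, the number of vectors moved therefore has mean $\mu\ge A_j/(2q)\ge2^{11}$, by (6), and variance at most $\mu$.

Call the sample *bad* if it moves fewer than $\mu/2$ vectors. Samples left over after the last stage are not bad. By Chebyshev's inequality, each sample is bad with conditional probability at most $4/\mu\le2^{-9}$.

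A sample of stage $j$ that is not bad moves at least $A_j/(4q)=A_{j+1}/\rho$ vectors, so $\rho$ such samples end the stage. If the last stage never ends, more than $b-\rho k\ge b/2$ samples are bad. A union bound over the possible sets of bad samples gives probability at most $2^b2^{-9b/2}$, which is (7).

**Choosing the regressors.** Let $m\ge4\rho k$ and $b=\lceil m/2\rceil$. For $\varphi_1,\dots,\varphi_m\in\mathbb F_q^d$ and a set $S\subseteq[m]$ of size $b$, let $\beta_S$ be the fraction of $y_S\in\mathbb F_q^S$ for which no vector fits at least $k$ of the samples $(\varphi_t,y_t)$, $t\in S$.

There are at most $2^{2b}$ sets $S$. By (7), the average of $\sum_S\beta_S$ over $\varphi$ is at most $2^{-3b/2}$. We can thus fix $\varphi$ so that

$$\beta_S<2^{-b}\quad\text{for every }S\text{ of size }b.\tag{8}$$

**Polynomials over the finite field.** Let $G\in\mathbb F_q[y_1,\dots,y_m]$ be a nonzero polynomial of degree at most $mq/4$. For $J\subseteq[m]$ of size $k$, substitute $y_t=\theta^\top\varphi_t$ for $t\in J$. Denote the result by $G_J$, a formal polynomial in $\theta$ and the remaining $y_t$. We claim that some $G_J$ is nonzero.

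Let $y^a$ be the lexicographically leading monomial of $G$. Fewer than $m/2$ of its exponents exceed $q/2$, so there is a set $S$ of size $b$ with $a_t\le q/2$ for all $t\in S$. Regard $G$ as a polynomial in the variables outside $S$, and let $g(y_S)$ be the coefficient of $\prod_{t\notin S}y_t^{a_t}$. The leading monomial of $g$ is $\prod_{t\in S}y_t^{a_t}$.

It follows that $g$ is nonzero on at least $\prod_{t\in S}(q-a_t)\ge2^{-b}q^b$ points of $\mathbb F_q^S$. This is the footprint bound [5]. It is proved by induction on the number of variables: wherever the leading coefficient in the first variable $y_t$ is nonzero, at most $a_t$ values of $y_t$ are roots.

By (8), there is a point $y_S$ with $g(y_S)\ne0$ for which some $\theta$ fits the samples in a set $J\subseteq S$ of size $k$. Substitute this $\theta$ and the values $y_{S\setminus J}$ in $G_J$. The result has the nonzero coefficient $g(y_S)$. Thus $G_J\neq0$.

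**Returning to the real numbers.** On polynomials of degree at most $mq/4$, the map $G\mapsto(G_J)_{|J|=k}$ is linear. In monomial bases, the entries of its matrix are integer polynomials in $\varphi$, the same over every field. We have just found a point $\varphi$ over $\mathbb F_q$ at which this matrix has full column rank. Some maximal minor is therefore a nonzero integer polynomial, and such a polynomial does not vanish at free regressors. So the map is injective over $\mathbb R$ for free regressors. Finally, a nonzero $G_J$ stays nonzero for some real value of $\theta$. This establishes the step that we will iterate.

**Lemma 3** *Assume (6), let $m\ge4\rho k$, and let $\varphi_1,\dots,\varphi_m$ be free. For every nonzero $G\in\mathbb R[y_1,\dots,y_m]$ of degree at most $mq/4$, there are $\theta\in\mathbb R^d$ and a set $J$ of size $k$ such that $G$ remains a nonzero polynomial after setting $y_t=\theta^\top\varphi_t$ for $t\in J$.*

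The conclusion no longer refers to $\mathbb F_q$, so we may use a different prime for each mode.

### 4.3 Fitting all the samples

As samples are assigned, the degree per remaining variable may grow, and later modes can take fewer samples. The next lemma shows that this loss is affordable.

**Lemma 4** *Let $0<\eta<1/4$ and $C_\eta=256/\eta^3$. There is $N_\eta$, depending only on $\eta$, with the following property. Let $N\ge N_\eta$, let $T=N(d+s)$ with $s\ge1$, and suppose that*

$$B=C_\eta^{-1}N^{(1-3\eta)(d-1)/(s+1)}\ge1 .$$

*Then every output test for $N$ modes in at most $T$ variables has degree greater than $TNB/16$.*

To prove it, choose $N_\eta$ so that $N^\eta\ge2^{19}$ and $2N^{-\eta}\log N\le\eta$ for all $N\ge N_\eta$. Then $16\le N^{1-\eta}<\eta N$.

**The number of samples for each mode.** Put $w=(s+1)/(1-\eta)$. The hypothesis $B\ge1$ implies $w\le d\log N$. For $1\le j\le N$ define

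$$w_j=w\min\Big(1,\frac{j}{\eta N}\Big),\qquad k_j=\begin{cases}d+\lfloor w_j\rfloor,&j>N^{1-\eta},\\ d,&j\le N^{1-\eta},\end{cases}\qquad m_j=k_1+\dots+k_j .$$

When $j$ modes remain, $m_j$ samples will be unassigned and the next mode will take $k_j$ of them. At least $(1-\eta)N$ indices satisfy $j\ge\eta N$, so

$$m_N\ge Nd+(1-\eta)N(w-1)\ge T .$$

We also have $m_j\ge j(d+w_j)/4$ for every $j$. If $j\le2N^{1-\eta}$, this holds because $w_j\le d$ and $m_j\ge jd$. If $j>2N^{1-\eta}$, it holds because each $i$ with $j/2<i\le j$ has $k_i\ge d-1+w_j/2\ge(d+w_j)/2$. Since $d+w_j$ is at least $k_j$ and at least $(j/N)(d+s)$, we get

$$m_j\ge\frac{jk_j}{4},\qquad m_j\ge\Big(\frac jN\Big)^2\frac T4 .\tag{9}$$

**Assigning the samples.** Suppose that $G$ is an output test of degree at most $TNB/16$ in at most $T$ variables. Add unused variables with free regressors, so that there are exactly $m_N$ variables. For $j=N,\dots,1$ we will set $k_j$ of the remaining $m_j$ variables equal to the outputs of one mode, keeping the polynomial nonzero. The degree never increases. At the end we have a nonzero value of $G$ at outputs produced by $N$ modes, which is a contradiction.

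If $j\le N^{1-\eta}$, give any $d$ variables values that keep the polynomial nonzero, and interpolate them with one mode.

If $j>N^{1-\eta}$, put $\xi=j/N$ and $\rho=\lfloor j/16\rfloor\ge j/32$. By Bertrand's postulate there is a prime $q$ with

$$NB/\xi^2\le q\le2NB/\xi^2 .$$

Then $\rho\le q$, and (9) gives $m_j\ge4\rho k_j$ and $m_jq/4\ge TNB/16$. Lemma 3 with $m=m_j$ and $k=k_j$ performs the step, once the second inequality in (6) is checked. For that it suffices to show

$$(4q/\rho)^{w_j}\le2^{-12}(\rho/4)^{d-1}.\tag{10}$$

We have $4q/\rho\le256B/\xi^3$. Also $\min(1,\xi/\eta)\log(1/\xi)\le\log(1/\eta)$, because $\xi\log(1/\xi)$ increases on $(0,\eta]$. Hence the left side of (10) is at most

$$(C_\eta B)^w=N^{(1-3\eta)(d-1)/(1-\eta)}\le N^{(1-2\eta)(d-1)} .$$

Since $\rho/4\ge2^{-7}N^{1-\eta}$ and $d\ge2$, the right side is at least

$$(2^{-19}N^{1-\eta})^{d-1}\ge N^{(1-2\eta)(d-1)} .$$

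This proves (10), and with it Lemma 4.

### 4.4 Bounds for tests and formulas

**Any number of samples.** Let $G$ be an output test for $N\ge2$ modes, of degree $D$. We show that $D\ge c\,N^2d\log N$ for an absolute constant $c>0$. For $N$ below any fixed bound this follows from the first part of Lemma 2, so assume that $N$ is large.

Put $N'=\lfloor N/2\rfloor$. Lemma 2 with $j=\lceil N/2\rceil$ gives an output test for $N'$ modes, of degree at most $D$, in at most $2D/N$ variables. Take $\eta=1/6$ and

$$s=\Big\lfloor\frac{(d-1)\log N'}{2\log C_\eta}\Big\rfloor-1 .$$

For $N$ above an absolute constant, $N'$ and $s$ satisfy the hypotheses of Lemma 4, and $s$ is at least a constant multiple of $d\log N$. If $2D/N\le N'(d+s)$, Lemma 4 gives $D>N'^2s/16$. Otherwise $D>NN's/2$. Both cases give the required bound. Lemma 1 contributes a further factor $K$, and Theorem 1 supplies the upper bound.

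**Theorem 3 (Least degree of a test)** *There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $K\ge3$,*

$$\boxed{c\,N^2K^2\log N\le\delta(N,K)\le C\,N^2K^2\log N.}$$

**A limited number of samples.** Let $0<\varepsilon<1/2$, $\eta=\varepsilon/3$, $N\ge N_\eta$ and $1\le s\le d\log N$. If the number $B$ of Lemma 4 is at least 1, Lemmas 1 and 4 give $\delta(N,K,T)>KTNB/16$. If $B<1$, Theorem 3 gives the same bound up to an absolute constant, because $T\le2Nd\log N$. Together with (3), this yields the trade-off.

**Theorem 4 (Samples versus degree)** *For every $0<\varepsilon<1/2$ there are $c_\varepsilon>0$ and $N_0(\varepsilon)$ such that, for $N\ge N_0(\varepsilon)$, $K=d+1\ge3$, $1\le s\le d\log N$ and $T=N(d+s)$,*

$$c_\varepsilon\,KT\,N^{1+(1-\varepsilon)\frac{d-1}{s+1}}\ \le\ \delta(N,K,T)\ \le\ KT\,(2N)^{1+\frac ds}.$$

For large $N$, a bounded number of extra samples per mode thus forces degree $N^{\Omega(K)}$, while $d$ extra samples per mode already allow degree $O(N^3K^2)$.

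**Formulas for the parameters.** Let $N\ge2$. Let $\gamma$ be either an entry of $\theta_{\lambda_t}$, for a fixed $t$, or a nonconstant entry of $h$. A *decoupled formula* for $\gamma$ is a pair of polynomials $P,Q$ with $Q\ne0$ such that

$$P(x)=\gamma\,Q(x)$$

for all parameters $\theta_1,\dots,\theta_N$, switching sequences and regressors. Cramer's rule applied to $L_Nh=0$ is such a formula. By (4), so is the formula for the parameters in (5).

Consider generic data produced by the first $N-1$ modes, with any switching sequence. The same data are compatible with more than one value of $\gamma$. If $\gamma$ is an entry of $h$, it is a nonconstant symmetric polynomial in $\theta_1,\dots,\theta_N$, so it varies with the unused parameter $\theta_N$. If $\gamma$ is an entry of $\theta_{\lambda_t}$, reassign sample $t$ to mode $N$ and let $\theta_N$ range over the solutions of $\theta_N^\top\varphi_t=y_t$. Every entry of $\theta_N$ then varies, because $d\ge2$ and $\varphi_t$ has no zero entry.

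In both cases $Q(x)=0$. By continuity, $Q$ vanishes on $X_{N-1}$, and Theorem 3 applies to it.

**Theorem 5 (Least degree of a formula)** *The denominator of every decoupled formula for $N\ge2$ modes on $T$ samples has degree at least $\delta(N-1,K,T)$. For $N\ge3$ and $K\ge3$ this is $\Omega(N^2K^2\log N)$, so the degree of (5) is optimal among decoupled formulas up to an absolute constant.*

**Remark 3 (Overlapping regressors)** *Tests and decoupled formulas are required to be valid for arbitrary regressors. For regressors taken from a trajectory at times at least $d$ apart, this is no restriction, by the surjectivity shown in Section 3.2. Consecutive regressors share entries, and our lower bounds are not claimed for polynomials that exploit this.*

## 5 Optimality of the Veronese map among rank tests

One might hope to realize Theorem 1 as a rank test, by replacing $\nu_N$ with a smaller embedding. We now show that this is impossible.

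Let $\psi_1,\dots,\psi_M$ be linearly independent polynomials on $\mathbb R^K$, of degree at most $E$, such that $\det[\psi_j(x_t)]_{t,j\le M}$ vanishes on $X_N$. This is a polynomial identity in the parameters and regressors, so it also holds for points on $N$ complex hyperplanes. Let $W$ be the complex span of the $\psi_j$.

On a union of $N$ distinct hyperplanes, the vectors $(\psi_1(z),\dots,\psi_M(z))$ span a proper subspace of $\mathbb C^M$. Hence $W$ contains a nonzero multiple of the product $p$ of the $N$ linear forms. The multiples of $p$ of degree at most $E$ form a space whose dimension does not depend on $p\neq0$. Containing a nonzero multiple of $p$ is therefore a closed condition on $(W,p)$. Letting the hyperplanes merge, we find that $W$ contains a nonzero multiple of the $N$-th power of every nonzero linear form. The same is then true of every space in the closure of the $GL_K(\mathbb C)$-orbit of $W$ in the Grassmannian.

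By Borel's theorem [3, Theorem 10.4], a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point. The orbit closure thus contains a space $W_0$ that is invariant under all invertible substitutions $z_j\mapsto\sum_{i\le j}c_{ij}z_i$.

Invariance under the diagonal substitutions shows that $W_0$ is spanned by monomials. Since $W_0$ contains a nonzero multiple of $z_K^N$, it contains a monomial $z^az_K^N$. Invariance under $z_K\mapsto z_K+z_i$ allows us to replace a factor $z_K$ by $z_i$ in any monomial of $W_0$. Hence $W_0$ contains $z^a$ times every monomial of degree $N$, and $M=\dim W_0\ge M_N$.

**Theorem 6 (Size of a rank test)** *Let $\psi_1,\dots,\psi_M$ be linearly independent polynomials, of any degrees. If the matrix $[\psi_j(x_t)]$ has rank less than $M$ on all $N$-mode data, then $M\ge M_N$.*

## 6 Conclusions

We have measured how far the closed-form solution of [15] can be improved. As a rank test with a polynomial embedding, it has the least possible size, and for two modes it has the least possible degree. In general, however, its exponential degree is not forced by independence from the switching sequence. For $N\ge2$ and $K\ge3$, the least degree of a test valid for arbitrary regressors is of order $N^2K^2\log N$. The same order suffices to identify a generic system whose modes are visited often enough, and for $N\ge3$ it is necessary for every decoupled formula. We do not know whether tests of polynomial degree can be given explicitly or evaluated efficiently, nor how they behave in the presence of noise.

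## References

[1] N. Alon. Combinatorial Nullstellensatz. *Combinatorics, Probability and Computing*, 8:7–29, 1999.

[2] L. Bako. Identification of switched linear systems via sparse optimization. *Automatica*, 47(4):668–677, 2011.

[3] A. Borel. *Linear Algebraic Groups*. Springer, second edition, 1991.

[4] A. Caminata, H.-B. Moon, and L. Schaffler. Determinantal varieties from point configurations on hypersurfaces. arXiv:2211.13177.

[5] O. Geil and T. Høholdt. Footprints or generalized Bezout's theorem. *IEEE Transactions on Information Theory*, 46(2):635–641, 2000.

[6] L. Guth and N. H. Katz. Algebraic methods in discrete analogs of the Kakeya problem. *Advances in Mathematics*, 225:2828–2839, 2010.

[7] M. Kumar and B. L. Volk. A polynomial degree bound on equations for non-rigid matrices and small linear circuits. arXiv:2003.12938.

[8] Learning mixtures of linear regressions in polynomial time. Preprint, arXiv:2612.50967.

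[9] L. Lovász. Stable sets and polynomials. *Discrete Mathematics*, 124:137–153, 1994.

[10] B. Mu, T. Chen, C. Cheng, and E.-W. Bai. Identification of switched linear systems: Persistence of excitation and numerical algorithms. arXiv:2112.02802.

[11] B. Sturmfels. Gröbner bases and Stanley decompositions of determinantal rings. *Mathematische Zeitschrift*, 205:137–144, 1990.

[12] R. Vidal. Recursive identification of switched ARX systems. *Automatica*, 44(9):2274–2287, 2008.

[13] R. Vidal, Y. Ma, and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27(12):1945–1959, 2005.

[14] R. Vidal, S. Soatto, Y. Ma, and S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. In *Proc. of IEEE Conference on Decision and Control*, pages 167–172, 2003.

[15] R. Vidal, S. Soatto, and S. Sastry. An algebraic geometric approach to the identification of linear hybrid systems. Memorandum UCB/ERL M03/10, University of California, Berkeley, 2003.
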